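# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED OUTER APPROXIMATION METHOD OF KONO AND FUKUSHIMA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kono and Fukushima introduced an inexact regularized outer approximation method for the semi-infinite variational inequality problem (SIVIP). Their main theorem states that the iterates are bounded and accumulate only at solutions, provided that the problem is monotone and solvable, Slater's condition holds, and the tolerances are at most of the order of the regularization parameter. We give a shorter and self-contained proof. An algebraic identity turns the acceptance test for the subproblems into one inequality, from which finiteness of the inner loops, boundedness, and optimality of the accumulation points each follow in a few lines. No error bound or preliminary treatment of the strongly monotone case is needed. The proof applies to continuous mappings and allows any center of regularization.

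**Key words:** *semi-infinite variational inequality problem, outer approximation method, Tikhonov regularization*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34*

## 1 Introduction

Given a nonempty closed convex set $S\subseteq\mathbb{R}^n$ and a continuous mapping $F:\mathbb{R}^n\to\mathbb{R}^n$, the variational inequality problem $\mathrm{VI}(S,F)$ asks for a point $x^*$ with

$$x^*\in S,\qquad \langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in S.$$

It is called a semi-infinite variational inequality problem (SIVIP), written $\mathrm{SIVI}(S,F)$, when

$$S=\{\,x\in\mathbb{R}^n\mid h(x)\le 0\,\},\qquad h(x)=\max_{t\in T}g(x,t).$$

Here and below, $T\subset\mathbb{R}^m$ is nonempty and compact, and $g:\mathbb{R}^n\times T\to\mathbb{R}$ is jointly continuous and convex in its first argument. In particular, $h$ is convex.

Outer approximation methods replace $T$ by finite subsets, which are enlarged when a violated constraint is found. In optimization they go back to Kelley [7] and Blankenship and Falk [1]. For the SIVIP, Burachik and Lopes [2] analyzed such a scheme under a boundedness assumption. Fang *et al.* [5] allowed inexact subproblem solutions when $S$ is compact. Burachik *et al.* [3] dispensed with boundedness by regularizing $F$, for paramonotone mappings and exactly solved subproblems. Okuno *et al.* [9] combined regularization with an exchange method for convex semi-infinite programs. More recently, Thilakasiri and Boob [12] obtained convergence rates for a primal–dual method of a different type, assuming a compact domain and constraints that are concave in the index.

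Kono and Fukushima [8] made the regularized scheme inexact by measuring the accuracy of each subproblem with the regularized gap function [6]. They assume that $F$ is monotone and continuously differentiable, that a solution and a Slater point exist, and that the tolerances are $O(\varepsilon_k)$, where $\varepsilon_k$ is the regularization parameter. Their main result [8, Theorem 4.3] is that the iterates are bounded and all their accumulation points are solutions.

Their proof, the only one known to us, treats three issues by separate means. Finiteness of the inner loops is reduced to the strongly monotone case, where the error bound of Taji *et al.* [11] is applied twice at the exact solution of each subproblem. Boundedness is obtained for large $k$ by combining two estimates and completing a square. Optimality is obtained from another regularized gap function, its maximizer at the accumulation point, and the characterization of solutions in [6].

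We show that one inequality, (3.1) below, settles all three issues. At a fixed solution it confines the iterates of each inner loop to a ball, so that neither the error bound nor the exact subproblem solutions enter the estimates. With Slater's condition it bounds the major iterates explicitly for every $k$. Its limit is the variational inequality itself. The proof does not use differentiability of $F$, and the regularization may be centered at any point, so the algorithm need not know a Slater point.

Some ingredients are inherited. The special case of (3.1) for a major iterate and a solution appears in expanded form as [8, (4.5)]. Our observation is that the general inequality can replace the gap function theory used there. The subsequence argument in Proposition 3.2 is the classical cutting-plane argument [1, 7], and moving a nearly feasible point toward a Slater point is the device behind Robinson's error bound [10]. Both are also used in [8].

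Section 2 contains the definitions and the identity behind (3.1). Section 3 describes the algorithm and gives the whole proof. Section 4 draws a further consequence from the explicit bound, and Section 5 offers closing remarks.

## 2 Preliminaries

The mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb{R}^n$. It is *strongly monotone* if the right-hand side can be replaced by $\mu\|x-y\|^2$ for some $\mu>0$. The *regularized gap function* [6] of a problem $\mathrm{VI}(C,G)$, with parameter $\alpha>0$, is

$$f_\alpha(x;C,G)=\sup_{y\in C}\left\{\langle G(x),x-y\rangle-\frac{\alpha}{2}\|y-x\|^2\right\}.$$

We shall use only its definition.

Fix any $w\in\mathbb{R}^n$, the center of regularization, and put $q(x)=\frac12\|x-w\|^2$. Since $q(y)=q(x)+\langle x-w,y-x\rangle+\frac12\|y-x\|^2$, we have, for all $x,y\in\mathbb{R}^n$ and $\varepsilon>0$,

$$\langle F(x)+\varepsilon(x-w),x-y\rangle-\frac{\varepsilon}{2}\|y-x\|^2=\langle F(x),x-y\rangle+\varepsilon q(x)-\varepsilon q(y).\tag{2.1}$$

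## 3 Convergence for the Monotone SIVIP

The following hypotheses, which are those of [8, Assumption 4.1], are in force from now on.

**Assumption 3.1.**

(i) $\mathrm{SIVI}(S,F)$ is solvable.

(ii) $F$ is monotone on $\mathbb{R}^n$.

(iii) Some $z\in\mathbb{R}^n$ satisfies $h(z)<0$ (Slater's condition).

For a parameter $\varepsilon_k>0$ and a finite set $T^{k,r}\subseteq T$, write

$$F^k(x)=F(x)+\varepsilon_k(x-w),\qquad S^{k,r}=\{\,x\in\mathbb{R}^n\mid g(x,t)\le0\ \text{ for all } t\in T^{k,r}\,\}.$$

The indices $k$ and $r$ count major and inner iterations, respectively. Note that $S\subseteq S^{k,r}$.

**Algorithm 1** (Kono and Fukushima [8]).

**Step 0.** Take $\alpha>0$ and positive sequences $\{\delta_k\}$, $\{\sigma_k\}$, $\{\varepsilon_k\}$ tending to $0$. Let $k:=1$.

**Step 1.** Run the following inner loop.

> **Step 1-0.** Let $T^{k,1}$ be any nonempty finite subset of $T$, and let $r:=1$.
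>
> **Step 1-1.** Compute $x^{k,r}\in S^{k,r}$ with $f_{\varepsilon_k}(x^{k,r};S^{k,r},F^k)\le\delta_k$.
>
> **Step 1-2.** If $h(x^{k,r})\le\sigma_k$, leave the loop with $x^k:=x^{k,r}$ and $S^k:=S^{k,r}$. If not, pick $t^{k,r}\in T$ with $g(x^{k,r},t^{k,r})>\sigma_k$, let $T^{k,r+1}:=T^{k,r}\cup\{t^{k,r}\}$, increase $r$ by one, and repeat from Step 1-1.

**Step 2.** Stop if $h(x^k)\le0$ and $f_\alpha(x^k;S^k,F)\le0$. If not, increase $k$ by one and repeat from Step 1.

For $w=z$, this is Algorithm 2 of [8] with stopping tolerance $\mathrm{TOL}=0$, which is the setting of [8, Theorem 4.3]. We have omitted the starting points of the subproblem solver, as they play no role in the analysis.

As in [8], Step 1-1 can always be carried out. Indeed, a variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has a solution [4, Theorem 2.3.3], and at a solution of $\mathrm{VI}(S^{k,r},F^k)$ every term of the supremum in Step 1-1 is nonpositive. The proofs below apply to any run of the algorithm and do not use this remark.

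By (2.1) and $S\subseteq S^{k,r}$, every point $x=x^{k,r}$ accepted in Step 1-1 satisfies

$$\langle F(x),x-y\rangle+\varepsilon_k q(x)\le\delta_k+\varepsilon_k q(y)\quad\text{for all } y\in S.\tag{3.1}$$

Fix any solution $x^*$ and consider the affine function $\ell(x)=\langle F(x^*),x-x^*\rangle$, which is nonnegative on $S$. Monotonicity gives $\ell(x)\le\langle F(x),x-x^*\rangle$. Hence (3.1) with $y=x^*$ yields, for every $x=x^{k,r}$,

$$\ell(x)+\varepsilon_k q(x)\le\delta_k+\varepsilon_k q(x^*).\tag{3.2}$$

We begin with the inner loop.

**Proposition 3.2.** *For each $k$, Step 1 ends after finitely many inner iterations.*

*Proof.* For fixed $k$, inequality (3.2) defines a closed ball that does not depend on $r$. If the loop were infinite, a subsequence of $\{(x^{k,r},t^{k,r})\}_r$ would therefore converge to some $(\bar x,\bar t)\in\mathbb{R}^n\times T$. For consecutive indices $r<s$ of this subsequence we have $t^{k,r}\in T^{k,s}$, and so

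$$g(x^{k,s},t^{k,r})\le0,\qquad g(x^{k,r},t^{k,r})>\sigma_k.$$

Both left-hand sides tend to $g(\bar x,\bar t)$, which contradicts $\sigma_k>0$. $\square$

The stopping test is justified by the usual argument along a segment.

**Proposition 3.3.** *If the algorithm stops at $x^k$, then $x^k$ solves* $\mathrm{SIVI}(S,F)$.

*Proof.* The first test in Step 2 gives $x^k\in S$. For $y\in S$ and $\tau\in(0,1]$, the point $x^k+\tau(y-x^k)$ lies in $S\subseteq S^k$. The second test then gives $\langle F(x^k),x^k-y\rangle\le\frac{\alpha\tau}{2}\|y-x^k\|^2$. Let $\tau\to0$. $\square$

We now prove the main theorem. Its case $w=z$ contains [8, Theorem 4.3].

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, $\delta_k=O(\varepsilon_k)$ and $\sigma_k=O(\varepsilon_k)$. Then every sequence $\{x^k\}$ generated by Algorithm 1 has the following properties.*

(i) *It is bounded. More precisely, for every solution $x^*$ and every $k$,*

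$$\|x^k-w\|^2\le\|x^*-w\|^2+\frac{2(\delta_k+\lambda\sigma_k)}{\varepsilon_k},\qquad\text{where }\ \lambda=\frac{\langle F(x^*),z-x^*\rangle}{-h(z)}.\tag{3.3}$$

(ii) *All its accumulation points are solutions of* $\mathrm{SIVI}(S,F)$.

*Proof.* (i) Put $\phi=-h(z)>0$. Since $h$ is convex and $h(x^k)\le\sigma_k$,

$$h\left(\frac{\phi x^k+\sigma_k z}{\phi+\sigma_k}\right)\le\frac{\phi\sigma_k-\sigma_k\phi}{\phi+\sigma_k}=0.$$

As $\ell$ is affine and nonnegative on $S$, it follows that $\phi\,\ell(x^k)+\sigma_k\ell(z)\ge0$, that is, $\ell(x^k)\ge-\lambda\sigma_k$. Substituting this into (3.2) gives (3.3), whose right-hand side is bounded by hypothesis.

(ii) Let $x^k\to x^\infty$ along a subsequence. For each $t\in T$, the inequality $g(x^k,t)\le\sigma_k$ becomes $g(x^\infty,t)\le0$ in the limit, so $x^\infty\in S$. For each $y\in S$, inequality (3.1) at $x=x^k$ becomes $\langle F(x^\infty),x^\infty-y\rangle\le0$, because $F$ is continuous and $\delta_k,\varepsilon_k\to0$. $\square$

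## 4 Convergence of the Whole Sequence

This section is not needed for the main theorem. Tikhonov regularization is known to select the solution nearest to its center; see [4, Section 12.2], and [9] for a related analysis of convex semi-infinite programs. Estimate (3.3) shows that Algorithm 1 does the same when the tolerances are $o(\varepsilon_k)$. We use the standard fact that a variational inequality with a continuous monotone mapping on a closed convex set has a closed convex solution set [4, Section 2.3].

**Corollary 4.1.** *Suppose that Assumption 3.1 holds, $\delta_k=o(\varepsilon_k)$ and $\sigma_k=o(\varepsilon_k)$. If Algorithm 1 does not stop, then $\{x^k\}$ converges to the solution of* $\mathrm{SIVI}(S,F)$ *nearest to $w$.*

*Proof.* Let $x^*$ be the unique nearest solution. By Theorem 3.4, the sequence is bounded, and each accumulation point $x^\infty$ is a solution with $\|x^\infty-w\|\le\|x^*-w\|$. Hence $x^\infty=x^*$. $\square$

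The following example explains the conditions on $\delta_k$.

**Example 1.** Let $n=2$, $g\equiv-1$, $F(x)=(x_1,0)^\top$ and $w=0$. Then $S=S^{k,r}=\mathbb{R}^2$ and Assumption 3.1 holds. For real numbers $b_k$ with $|b_k|\le k$, put

$$\varepsilon_k=k^{-3},\qquad\sigma_k=\varepsilon_k^2,\qquad\delta_k=\frac{\varepsilon_k}{2}(4+b_k^2),\qquad x^k=(\varepsilon_k,b_k)^\top.$$

Since $f_\alpha(x;\mathbb{R}^2,G)=\|G(x)\|^2/(2\alpha)$, we have

$$f_{\varepsilon_k}(x^k;\mathbb{R}^2,F^k)=\frac{\varepsilon_k}{2}\left((1+\varepsilon_k)^2+b_k^2\right)\le\delta_k,\qquad f_\alpha(x^k;\mathbb{R}^2,F)=\frac{\varepsilon_k^2}{2\alpha}>0.$$

Thus $\{x^k\}$ is an infinite run of Algorithm 1. For $b_k=k$ it is unbounded, so $\delta_k\to0$ cannot replace $\delta_k=O(\varepsilon_k)$ in Theorem 3.4. For $b_k=(-1)^k$ it has two accumulation points, so $\delta_k=O(\varepsilon_k)$ cannot replace $\delta_k=o(\varepsilon_k)$ in Corollary 4.1.

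## 5 Conclusion

The convergence theorem of Kono and Fukushima, including finiteness of the inner loops, follows from inequality (3.1) by elementary arguments. The proof also shows where each hypothesis is used. Monotonicity and solvability give (3.2), and hence finite inner loops. Slater's condition and the $O(\varepsilon_k)$ tolerances serve only to bound the major iterates. Optimality of the accumulation points requires only continuity and $\delta_k,\sigma_k,\varepsilon_k\to0$.

The proof of Theorem 3.4 uses nothing about the construction of $x^k$ beyond (3.1) and $h(x^k)\le\sigma_k$. It therefore also covers variants that drop constraints, as suggested in [8, Section 6], provided that they keep the tests in Steps 1-1 and 1-2 and their inner loops terminate. Such termination would need its own proof, since Proposition 3.2 relies on the index sets being nested.
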